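\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{Generating Adversarial Disturbances:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of choosing disturbances online so as to drive up the quadratic cost of a controlled linear system. Ghai, Snyder, Majumdar and Hazan showed that their generator, \emph{MOTR}, has regret $\widetilde O(\sqrt T)$ against the best disturbance policy in a benchmark class. Their analysis rests on the stability theory of Follow-the-Perturbed-Leader for general non-convex losses. We give a short, self-contained proof that does not need this theory. An elementary inequality shows that two near-optimal points of a trust region problem are close, unless the linear term is almost orthogonal to the top eigenvector. Stability over a whole memory window then reduces to the fact that one real random variable of bounded density is rarely near zero. The proof covers MOTR's exponential noise and approximate solver, and gives explicit constants.
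\end{abstract}

\section{Introduction}

We consider the problem of testing a controller by searching for the disturbances that hurt it most. In the formulation of \citet{ghai}, a generator watches the inputs applied to a linear system, injects disturbances, and collects the controller's cost as its reward. It is judged by its \emph{regret} against the best fixed policy that maps recent controls linearly to disturbances.

Their algorithm, MOTR, solves one randomly perturbed trust region problem per round. Their main theorem bounds its regret by $\widetilde O(\poly(\mL)\sqrt T)$, where $\mL$ collects the parameters of the instance. The hard step is to show that the solutions of these non-convex problems move slowly. This is needed twice: to control the regret of the perturbed leader, and because the state remembers earlier decisions.

\paragraph{Statement of Contributions.}
We prove this theorem from first principles. Let $F(z)=z^\top Sz+b^\top z$, and let $v$ be a unit top eigenvector of $S$. Any two points $z,z'$ of the ball of radius $D$ satisfy
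\[
\frac{|b^\top v|}{4D}\,\|z-z'\|^2\;\le\;2\max F-F(z)-F(z'),
\]
as one sees by pushing their midpoint along $v$. MOTR perturbs $b$ and leaves $S$ alone. Hence $v$ is deterministic, and $b^\top v$ is a scalar of bounded density. This gives the stability we need.

The argument never compares solutions at different values of the noise. It needs no monotonicity lemmas, no coupling or smoothing of distributions, and no duality. It also needs no separate reduction for memory, since one application of the inequality controls the whole window. The remaining steps, be-the-leader and truncation of the rollout, are standard, and we prove them in full.

We work under two conventions on which the original proof also relies: the noise is drawn once, and the controls and costs do not depend on it. Section~\ref{sec:main} explains this reading, and Appendix~\ref{app:conv} shows that the theorem is false if either convention is dropped.

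\subsection{Related Work}

\paragraph{Regret minimization for online control.}
Online learning with memory was studied by \citet{anava}, and \citet{control} applied it to control by truncating the rollout of a stable system. \citet{ghai} exchanged the roles of controls and disturbances, which makes the problem non-convex. The setting, the algorithm and the main theorem below are theirs, and our truncation step follows these works. \citet{snyder} later used the same machinery for obstacle avoidance.

\paragraph{Non-convex perturbed leaders.}
The be-the-leader argument is due to \citet{kv}. For non-convex Lipschitz losses, \citet{agh} obtained regret $O(T^{2/3})$ and \citet{sn} obtained $O(\sqrt T)$. The latter proof shifts the noise one coordinate at a time. It establishes two approximate monotonicity lemmas, conditions on whether the coordinate carries a fair share of the movement, and solves the resulting self-bounding inequality. Its stability estimate is imported by \citet{ghai}, and more recently by \citet{cpt}. A recent revision of \citet[Lemma~14.3]{hazan} has another stability proof, which studies the optimal perturbed value as a function of the noise and averages over a second, symmetric noise vector.

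These arguments handle general losses by examining how the optimization problem responds when the noise changes. Ours holds the noise fixed and uses only linear algebra until its last step. In exchange, it is specific to quadratics on a ball. It also costs the square root of a logarithm, which the $\widetilde O$ of the main theorem absorbs.

\paragraph{The trust region problem.}
Orthogonality of $b$ to the extreme eigenspace is the classical ``hard case'' \citep{ms}. Quadratic growth away from this case is known: it follows from the optimality conditions, and \citet{jl} study error bounds in general. Moving along the extreme eigenvector to correct a norm is also a familiar device \citep{ms,hk,cd}. Closest to our argument, \citet{cd} randomly perturb $b$ to keep $|b^\top v|$ away from zero in an offline solver. For $S=0$, our inequality expresses the curvature of the ball, which \citet{huang} used to stabilize Follow-the-Leader on linear losses. Our contribution is to combine these ideas in a two-point form that replaces the non-convex stability theory in the analysis of MOTR.

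\section{Setting and Background}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $\Z=\{z\in\R^d:\|z\|\le D\}$, and let $\max F$ denote the maximum of $F$ over $\Z$. A point $z\in\Z$ is an \emph{$\eps$-maximizer} of $F$ if $F(z)\ge\max F-\eps$. The law $\mathrm{Exp}(\eta)^d$ has independent coordinates of density $\eta e^{-\eta x}$ on $[0,\infty)$.

\subsection{Setting}
The state $x_t\in\R^{d_x}$, control $u_t\in\R^{d_u}$ and disturbance $w_t\in\R^{d_w}$ obey
\[
x_{t+1}=Ax_t+Bu_t+Cw_t .
\]
The system starts at rest: $x_0=0$ and $u_t=0$ for $t\le0$. In round $t$ the generator earns
\[
c_t(x_t,u_t)=x_t^\top Q_tx_t+u_t^\top R_tu_t .
\]
The sequence $(u_t,Q_t,R_t)$ is arbitrary, fixed in advance, and revealed online. Random sequences that are independent of the generator's randomness are covered by conditioning.

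\subsection{Comparator class}
\begin{definition}
A \emph{control-disturbance generator} with parameters $M=(M^{[1]},\dots,M^{[H]})$, where $M^{[i]}\in\R^{d_w\times d_u}$, plays
\[
w_t(M)=\sum_{i=1}^H M^{[i]}u_{t-i}.
\]
The class $\Pi_{D,H}$ consists of those with $\|M\|_F\le D$.
\end{definition}
As in the analysis of \citet{ghai}, there is no bias term. Flattening $M$ identifies $\Pi_{D,H}$ with $\Z$ in dimension $d=Hd_wd_u$. Let $x_t^M$ be the state when $M$ is used throughout. A generator whose own states are $x_t$ has
\[
\Regret_T=\max_{M\in\Pi_{D,H}}\sum_{t=1}^Tc_t(x_t^M,u_t)-\E\sum_{t=1}^Tc_t(x_t,u_t).
\]

\subsection{Assumptions}
\begin{assumption}[Controls]\label{as:u}
$\|u_t\|\le C_u$ for all $t$.
\end{assumption}
\begin{assumption}[Dynamics]\label{as:A}
$\|A\|,\|B\|,\|C\|\le\beta$, and $A=V\Sigma V^{-1}$ with $\|\Sigma\|\le1-\gamma$ and $\|V\|\|V^{-1}\|\le\kappa$. In particular, $\kappa\ge1$ and $\|A^j\|\le\kappa(1-\gamma)^j$.
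\end{assumption}
\begin{assumption}[Costs]\label{as:c}
$\|Q_t\|,\|R_t\|\le\xi$ for all $t$.
\end{assumption}
The history length is $H=\lceil\gamma^{-1}\log(\kappa\xi T)\rceil\ge1$, and the complexity of the instance is
\[
\mL=d_x+d_u+d_w+D+C_u+\beta+\kappa+\xi+\gamma^{-1}.
\]

\section{Online Trust Region With Memory}
Section~\ref{sec:tr} states the deterministic inequality behind the proof. Section~\ref{sec:otr} turns it into a regret bound.

\subsection{Trust Region Problem}\label{sec:tr}
A trust region problem asks for the maximum of a quadratic, not necessarily concave, over $\Z$. It can be solved to accuracy $\eps$ in polynomial time through a convex reformulation \citep{bt}. We use nothing about the solver except that it returns an $\eps$-maximizer.

\begin{lemma}[Two-point inequality]\label{lem:two}
Let $F(z)=z^\top Sz+b^\top z+c$ with $S$ symmetric, and let $v$ be a unit eigenvector for the largest eigenvalue of $S$. For all $z,z'\in\Z$,
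\[
\frac{|b^\top v|}{4D}\,\|z-z'\|^2\le 2\max F-F(z)-F(z').
\]
\end{lemma}
No sign condition or eigenvalue gap is required. The proof is in Appendix~\ref{app:two}.

\subsection{Online trust region with memory}\label{sec:otr}
A learner picks points $z_t\in\Z$ and earns $f_t(z_{t-H},\dots,z_t)$ in round $t$. The functions $f_t:\Z^{H+1}\to\R$ are fixed in advance. We assume that $g_t(z)=f_t(z,\dots,z)$ is a polynomial of degree at most two, and that for some $L>0$,
\begin{equation}\label{eq:lip}
|f_t(\zeta_0,\dots,\zeta_H)-f_t(\zeta'_0,\dots,\zeta'_H)|\le L\max_j\|\zeta_j-\zeta'_j\|.
\end{equation}
The \emph{perturbed leader} draws $\sigma\sim\mathrm{Exp}(\eta)^d$. For $t=0,\dots,T$, it takes $z_{t+1}$ to be any $\eps$-maximizer of
\[
F_t(z)=\sum_{s=1}^tg_s(z)-\sigma^\top z .
\]
We fill the initial windows by setting $z_s=z_1$ for $s\le0$.

\begin{theorem}\label{thm:otr}
Let $\eta,\eps>0$ and $\Lambda=\log(1+2DHL/\eps)$. The perturbed leader satisfies
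\[
\max_{z\in\Z}\sum_{t=1}^Tg_t(z)-\E\sum_{t=1}^Tf_t(z_{t-H},\dots,z_t)
\le D\sqrt d\,\Big(\frac{2\sqrt2}{\eta}+32\,\eta HL^2\Lambda T\Big)+3\eps T .
\]
\end{theorem}
The proof is in Appendix~\ref{app:otr}. Every decision in the window of round $t$ nearly maximizes the same function $F_t$, so Lemma~\ref{lem:two} keeps all of them close to $z_{t+1}$.

\section{Algorithm and Main Theorem}\label{sec:main}
MOTR scores a policy by rolling the system forward for $H$ steps from the zero state. If the policies used in those steps are $M_{t-H},\dots,M_{t-1}$, the rollout ends at
\begin{equation}\label{eq:y}
y_t(M_{t-H},\dots,M_{t-1})=\sum_{j=1}^HA^{j-1}\big(Bu_{t-j}+Cw_{t-j}(M_{t-j})\big).
\end{equation}
Define
\begin{equation}\label{eq:f}
f_t(M_{t-H},\dots,M_t)=c_t\big(y_t(M_{t-H},\dots,M_{t-1}),u_t\big),\qquad g_t(M)=f_t(M,\dots,M).
\end{equation}
Since $y_t$ is affine, $g_t$ is quadratic. Algorithm~\ref{alg} is the perturbed leader for these rewards.\footnote{\citet{ghai} write the update in terms of the accumulated quadratic and linear coefficients of the $g_t$. The quadratic coefficient is $\frac12\nabla^2g_t$, as in the appendix formula to which their pseudocode points.}

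\begin{algorithm}[ht]
\caption{MOTR \citep{ghai}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, system $(A,B,C)$, radius $D$, history $H$, noise parameter $\eta$
\STATE Draw $\sigma\sim\mathrm{Exp}(\eta)^d$ and pick any $M_0\in\Pi_{D,H}$
\FOR{$t=0$ \TO $T$}
\STATE Play $w_t(M_t)$, observe $u_t$ and $c_t$, and form $g_t$ by \eqref{eq:f}
\STATE Let $M_{t+1}$ be a $(1/T)$-maximizer of $\sum_{s=1}^tg_s(M)-\sigma^\top\mathrm{vec}(M)$ over $\Pi_{D,H}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:roll} bounds the Lipschitz constant of $f_t$ and the truncation error in terms of
\begin{equation}\label{eq:const}
K=\frac{\kappa\beta C_u\sqrt H}{\gamma},\qquad X=(1+D)K,\qquad L=2\xi XK .
\end{equation}
Appendix~\ref{app:main} inserts these bounds into Theorem~\ref{thm:otr} to obtain the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:u}--\ref{as:c}, let $d=Hd_wd_u$ and $\Lambda=\log(1+2DHLT)$. For every $\eta>0$, Algorithm~\ref{alg} satisfies
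\begin{equation}\label{eq:main}
\Regret_T\le D\sqrt d\,\Big(\frac{2\sqrt2}{\eta}+32\,\eta HL^2\Lambda T\Big)+4X^2+3 .
\end{equation}
In particular, $\eta=1/(4L\sqrt{H\Lambda T})$ gives
\[
\Regret_T\le20\,DLH\sqrt{d_wd_u\Lambda T}+4X^2+3=\widetilde O\big(\poly(\mL)\sqrt T\big).
\]
\end{theorem}
By \eqref{eq:main}, the same rate holds for any $\eta$ within a factor $\widetilde O(\poly(\mL))$ of $T^{-1/2}$.

\paragraph{The two conventions.}
The pseudocode of \citet{ghai} generates a noise vector inside the loop, and their introduction allows the controller to react to the state. Their proof, however, evaluates the comparator on the same controls $u_t$ as the generator. It also bounds the distance between consecutive decisions by the estimate of \citet{sn}, which is proved for one shared noise vector and losses fixed in advance. We have made these conditions explicit. Appendix~\ref{app:conv} shows that independent resampling and reactive controls can each cause regret $\Omega(T)$.

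\section{Conclusions}
The regret bound for MOTR follows from a midpoint inequality for quadratics on a ball and a density bound in one dimension. The proof uses the noise only through $\E\|\sigma\|$ and the densities of its one-dimensional projections, so it applies equally to Gaussian or uniform perturbations. It would be interesting to know which restricted classes of reactive controllers admit a similar guarantee.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2019a)]{control}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh.
Online control with adversarial disturbances. \emph{ICML}, 2019. arXiv:1902.08721.

\bibitem[Agarwal et~al.(2019b)]{agh}
N.~Agarwal, A.~Gonen and E.~Hazan.
Learning in non-convex games with an optimization oracle. \emph{COLT}, 2019. arXiv:1810.07362.

\bibitem[Anava et~al.(2015)]{anava}
O.~Anava, E.~Hazan and S.~Mannor.
Online learning for adversaries with memory: price of past mistakes. \emph{NeurIPS}, 2015.

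\bibitem[Ben-Tal and Teboulle(1996)]{bt}
A.~Ben-Tal and M.~Teboulle.
Hidden convexity in some nonconvex quadratically constrained quadratic programming. \emph{Mathematical Programming}, 72:51--63, 1996.

\bibitem[Carmon and Duchi(2018)]{cd}
Y.~Carmon and J.~C. Duchi.
Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. \emph{NeurIPS}, 2018. arXiv:1806.09222.

\bibitem[Charikar et~al.(2026)]{cpt}
M.~Charikar, C.~Pabbaraju and A.~Tewari.
From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

\bibitem[Ghai et~al.(2020)]{ghai}
U.~Ghai, D.~Snyder, A.~Majumdar and E.~Hazan.
Generating adversarial disturbances for controller verification. arXiv:2012.06695, 2020.

\bibitem[Hazan(2019)]{hazan}
E.~Hazan.
\emph{Introduction to Online Convex Optimization}. arXiv:1909.05207, 2019. Numbering refers to the revision current in January 2027.

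\bibitem[Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan(2017)]{hk}
N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan.
A second-order cone based approach for solving the trust-region subproblem and its variants. \emph{SIAM Journal on Optimization}, 27(3):1485--1512, 2017.

\bibitem[Huang et~al.(2017)]{huang}
R.~Huang, T.~Lattimore, A.~Gy\"orgy and C.~Szepesv\'ari.
Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. \emph{JMLR}, 18(145):1--31, 2017.

\bibitem[Jiang and Li(2019)]{jl}
R.~Jiang and X.~Li.
H\"olderian error bounds and Kurdyka--{\L}ojasiewicz inequality for the trust region subproblem. arXiv:1911.11955, 2019.

\bibitem[Kalai and Vempala(2005)]{kv}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Mor\'e and Sorensen(1983)]{ms}
J.~J. Mor\'e and D.~C. Sorensen.
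Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}, 4(3):553--572, 1983.

\bibitem[Snyder et~al.(2023)]{snyder}
D.~Snyder, M.~Booker, N.~Simon, W.~Xia, D.~Suo, E.~Hazan and A.~Majumdar.
Online learning for obstacle avoidance. arXiv:2306.08776, 2023.

\bibitem[Suggala and Netrapalli(2020)]{sn}
A.~S. Suggala and P.~Netrapalli.
Online non-convex learning: following the perturbed leader is optimal. \emph{ALT}, PMLR 117:845--861, 2020. arXiv:1903.08110.

\end{thebibliography}

\appendix

\section{The two-point inequality}\label{app:two}
\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $Sv=\lambda v$, and choose the sign of $v$ so that $b^\top v\ge0$. Put $p=(z+z')/2$ and $h=(z-z')/2$. By continuity, there is $r\ge0$ for which $q=p+rv$ satisfies
\[
\|q\|^2=\|p\|^2+\|h\|^2=\tfrac12\big(\|z\|^2+\|z'\|^2\big)\le D^2 .
\]
Since $v$ is a top eigenvector, $q^\top Sq-p^\top Sp=\lambda(2r\,v^\top p+r^2)=\lambda\|h\|^2\ge h^\top Sh$. Therefore
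\[
\max F\ge F(q)\ge F(p)+h^\top Sh+r\,b^\top v=\tfrac12\big(F(z)+F(z')\big)+r\,b^\top v .
\]
Finally, $\|h\|^2=r\,v^\top(q+p)\le2Dr$, so $r\ge\|z-z'\|^2/(8D)$.
\end{proof}

\section{Follow the Perturbed Leader with Memory}\label{app:otr}
\begin{proof}[Proof of Theorem~\ref{thm:otr}]
For $1\le t\le T$, let $\Delta_t=\max_{t-H\le s\le t}\|z_s-z_{t+1}\|\le2D$.

\emph{Be the leader.} We have $\max F_0=D\|\sigma\|$ and
\[
\max F_t\le F_t(z_{t+1})+\eps\le\max F_{t-1}+g_t(z_{t+1})+\eps .
\]
By \eqref{eq:lip}, $g_t(z_{t+1})\le f_t(z_{t-H},\dots,z_t)+L\Delta_t$. Sum over $t$ and use $\sum_tg_t(z)\le\max F_T+D\|\sigma\|$. For every $z\in\Z$, this gives
\begin{equation}\label{eq:btl}
\sum_{t=1}^Tg_t(z)-\sum_{t=1}^Tf_t(z_{t-H},\dots,z_t)\le2D\|\sigma\|+\eps T+L\sum_{t=1}^T\Delta_t .
\end{equation}

\emph{One scalar controls the window.} Fix $t$ and write $\sum_{s=1}^tg_s(z)=z^\top Sz+b^\top z+c$ with $S$ symmetric. Let $v$ be a unit top eigenvector of $S$. Neither $b$ nor $v$ depends on $\sigma$.

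Choose $s\ge1$ attaining $\Delta_t$. The point $z_s$ is an $\eps$-maximizer of $F_{s-1}$. The difference $F_t-F_{s-1}=g_s+\dots+g_t$ has at most $H+1\le2H$ terms, so it is $G$-Lipschitz with $G=2HL$. Hence $F_t(z_{t+1})-F_t(z_s)\le\eps+G\Delta_t$. Since $\max F_t\le F_t(z_{t+1})+\eps$, Lemma~\ref{lem:two} applied to $F_t$ gives
\begin{equation}\label{eq:key}
\frac{|v^\top(b-\sigma)|}{4D}\,\Delta_t^2\le3\eps+G\Delta_t .
\end{equation}

\emph{That scalar is rarely small.} Some coordinate of $v$ has $|v_i|\ge1/\sqrt d$. Conditioning on the other coordinates of $\sigma$ shows that $v^\top\sigma$ has density at most $\eta\sqrt d$. Let $r\ge r_0:=3\eps/G$. If $\Delta_t>r$, the right side of \eqref{eq:key} is at most $2G\Delta_t$. Thus
\[
\Pr(\Delta_t>r)\le\Pr\Big(|v^\top(b-\sigma)|\le\frac{8DG}{r}\Big)\le\frac{16\,\eta\sqrt d\,DG}{r},
\]
and so
\[
\E\Delta_t\le r_0+16\,\eta\sqrt d\,DG\int_{r_0}^{r_0+2D}\frac{\mathrm{d}r}{r}
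\le\frac{2\eps}{L}+32\,\eta\sqrt d\,DHL\Lambda .
\]
Take expectations in \eqref{eq:btl} and use $\E\|\sigma\|\le(\E\|\sigma\|^2)^{1/2}=\sqrt{2d}/\eta$.
\end{proof}

\section{Truncating the rollout}\label{app:roll}
\begin{lemma}\label{lem:roll}
With the constants \eqref{eq:const}, the rewards \eqref{eq:f} satisfy \eqref{eq:lip}. Moreover, if $x_t$ is the state produced by any sequence $M_s\in\Pi_{D,H}$, then
\[
|c_t(x_t,u_t)-f_t(M_{t-H},\dots,M_t)|\le2X^2/T .
\]
\end{lemma}
\begin{proof}
The state $x_t$ is the sum \eqref{eq:y} extended to all $j\ge1$, where the terms with $j\ge t$ vanish. By Cauchy--Schwarz, $\|w_s(M)\|\le C_u\sqrt H\,\|M\|_F$ for every $M$. So the $j$th term has norm at most $\gamma(1-\gamma)^{j-1}X$, and it is $\gamma(1-\gamma)^{j-1}K$-Lipschitz in $M_{t-j}$.

Summing these geometric series shows that $y_t$ is $K$-Lipschitz for the norm $\max_j\|M_{t-j}\|_F$, that $\|x_t\|,\|y_t\|\le X$, and that
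\[
\|x_t-y_t\|\le(1-\gamma)^HX\le e^{-\gamma H}X\le\frac{X}{\xi T}.
\]
Both claims follow because $c_t(\cdot,u_t)$ is $2\xi X$-Lipschitz on the ball of radius $X$.
\end{proof}

\section{Applying Theorem~\ref{thm:otr} to the truncated costs}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Policies with index $s\le0$ multiply only zero controls, so we may set them equal to $M_1$. Algorithm~\ref{alg} is then the perturbed leader for the rewards \eqref{eq:f}, with $\eps=1/T$. Apply Lemma~\ref{lem:roll} to its sequence of policies and to each constant sequence:
\[
\Regret_T\le\max_{M\in\Pi_{D,H}}\sum_{t=1}^Tg_t(M)-\E\sum_{t=1}^Tf_t(M_{t-H},\dots,M_t)+4X^2 .
\]
Theorem~\ref{thm:otr} now gives \eqref{eq:main}. For the stated $\eta$, the first term of \eqref{eq:main} equals $(8\sqrt2+8)DL\sqrt{dH\Lambda T}$, and $8\sqrt2+8<20$. Each of $H$, $X$, $L$ and $\Lambda$ is bounded by a polynomial in $\mL$ and $\log T$.
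\end{proof}

\section{Notes on the Conventions}\label{app:conv}
The following examples are not part of the proof. They show that neither convention of Section~\ref{sec:main} can be removed. In both, $\mL=O(1)$, $H=\Theta(\log T)$ and $R_t=I$. The control costs cancel in the regret, so we omit them.

\subsection{Resampling the noise}
Take $d_x=d_w=2$, $d_u=1$, $A=I/2$, $B=0$, $C=I$, $D=1$, and $u_t=1$ for $t\ge1$. Let $Q_t=I+3\nu\nu^\top$ with $\nu=(1,-1)^\top/\sqrt2$. Run MOTR with an exact solver, any $\eta$, and an independent $\sigma_t$ in each round.

The maximizer $M_{t+1}$ is almost surely unique. Indeed, the optimal value is convex in $\sigma_t$, hence differentiable almost everywhere, and the negative of each maximizer is a subgradient. Swapping the two entries of every $M^{[i]}$ preserves the ball and each $g_t$, and the same swap preserves the law of $\sigma_t$. It changes the sign of $\nu^\top w_t(M)$. So the variables $\nu^\top w_t$ are independent and centered, and $\|w_t\|\le\sqrt H$. It follows that $\|x_t\|^2\le4H$ and $\E(\nu^\top x_t)^2\le4H/3$. The expected reward is therefore at most $8H$ per round.

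The comparator $M^{[i]}=\nu/\sqrt H$ always plays nonnegative multiples of $\nu$, and plays $\sqrt H\nu$ for $t>H$. It earns at least $16H(1-2^{-k})^2$ in round $H+1+k$. The regret is at least $8HT-O(H^2)$.

\subsection{Reactive controls}
Take $d_x=d_w=1$, $d_u=2$, $A=1/2$, $B=(3,0)$, $C=1$, $Q_t=1$ and $D=H^{-1/2}$. Consider any generator that plays $w_t=w_t(M_t)$ with $M_t\in\Pi_{D,H}$ chosen before it sees $u_t$. For $t\ge1$, let the controller use
\[
u_t=(\alpha_t,1)^\top,\qquad 3\alpha_t=-\tfrac12x_t-\E[w_t\mid x_0,\dots,x_t].
\]
Then $x_{t+1}=w_t-\E[w_t\mid x_0,\dots,x_t]$. By induction, $|w_t|\le\sqrt2$, $|x_t|\le2\sqrt2$ and $|\alpha_t|\le1$. So the controls are bounded, and $\E x_{t+1}^2\le\E w_t^2\le2$.

Now run the two comparators $M^{[i]}=\pm(0,1/H)$ on the realized controls. They play $\pm1$ for $t>H$, and their states differ by at least $4(1-2^{-k})$ in round $H+1+k$. The average of their rewards in that round is thus at least $4(1-2^{-k})^2$. The expected regret is at least $2T-O(H)$.

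\end{document}
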